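# Limits of asset-specific dynamics in diagonal models for realized covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal conditional BEKK matrix-F (CBF) model gives each of $n$ assets its own $q$ dynamic coefficients. We ask how different these coefficients can be when the intercept is positive semidefinite and the mean of the realized covariance (RCOV) matrix has a factor structure. For $r$ pervasive factors, with a bounded remainder and loading vectors bounded away from zero and infinity, there is room for only $r$ types of dynamics. The mean squared distance of the coefficient vectors from $r$ centres is $O(q/n)$ in a bounded hyperbolic metric, uniformly in the persistence. One centre suffices if the loadings have a limiting density, so that a diagonal model of fixed order is then asymptotically scalar. These results follow from an inequality that holds in every dimension for every mean matrix. For fixed $q$, we show that the rate is optimal and determine the possible joint limits of loadings and coefficients. For an exact one-factor mean, we also treat arbitrary orders. With common correlation $\rho$, the limiting distribution of the mean reversion times is degenerate when $q=o(n)$, and for any $q$ it lies in an interval $[m,m/\rho]$. Under an exact factor structure, spillover coefficients of order $1/n$ remove the restrictions.

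## 1. Introduction

Forecasting the RCOV matrix of many assets calls for a model that has few parameters and produces positive definite forecasts. A common choice is the diagonal form of the BEKK recursion of Engle and Kroner (1995). It is available in the conditional autoregressive Wishart (CAW) model of Golosnoy et al. (2012) and in the CBF model of Zhou et al. (2019). Its attraction over the scalar form is that each asset receives its own dynamics. With variance targeting (VT), the intercept is computed from these dynamics and the mean RCOV matrix, and it need not be positive definite.

Existing treatments of this difficulty fall into two groups. The first group retains positivity restrictions and deals with them in estimation; see Ledoit et al. (2003) and the discussion in Caporin and McAleer (2012). The second group changes the model. Hafner and Franses (2009) and, recently, Otranto (2026) use a multiple of the sample mean as the intercept and give up exact targeting, while Noureldin et al. (2014) rotate the data so that the target is the identity matrix. To our knowledge, neither group has determined how much heterogeneity the restriction leaves in a large model.

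This question is suggested by two parts of Zhou et al. (2019). In their three-stock application, the estimated diagonal coefficients are nearly equal, which they read as a sign of similar dynamics. For large dimensions, they postulate a factor structure, under which the mean RCOV matrix is a low-rank matrix plus a remainder. We show that in large dimensions the second feature forces the first.

The paper makes three contributions. First, for every mean matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and every $r<n$, we show that the coefficient vectors cluster around $r$ centres, with weighted mean squared distance at most $r(r+1)q\lambda_{r+1}/\lambda_r$. The distance is hyperbolic, so the result becomes more restrictive as the persistence approaches one. We give versions for a single centre and for weak factors, prove optimality of the rates, and classify the large-dimensional limits under pervasive factors.

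Second, we ask whether additional BEKK terms help. For an exact one-factor mean, we describe the attainable persistence profiles for every $q$, up to an explicit error. The result covers linear positivity-preserving forecasts without variance spillovers, whatever their number of lags. For equicorrelated assets it gives a necessary and sufficient condition in the limit.

Third, we examine three relaxations. Approximate targeting helps only at the price of a bias in the mean. An indefinite intercept does not help if the forecast must remain positive after a calm period. Small spillovers do help under an exact factor structure.

The results are deterministic and do not use the innovation distribution. They therefore apply to estimates as well as to true parameters, and to CAW and BEKK-GARCH models as well as to the CBF model.

The closest mathematical work concerns Lyapunov equations. Penzl (2000) and Antoulas et al. (2002) bound the eigenvalue decay of the solution when the right-hand side has low rank. Baker et al. (2015) also argue in the reverse direction, from the eigenvalues of the solution to the Hermitian part of a single coefficient matrix. Here there are several diagonal coefficient matrices, the intercept has arbitrary rank, and the conclusion is that the coefficients cluster. We borrow the automorphisms of the unit ball (Rudin, 1980), the view of the coefficients as multipliers of a reproducing kernel space (Agler and McCarthy, 2002), the centring device of Hersch (1970), and determinantal sampling (Møller and O'Reilly, 2021).

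Section 2 sets up the model. Section 3 gives the clustering results, Section 4 treats arbitrary orders, and Section 5 studies the relaxed models. Section 6 is a numerical illustration, and Section 7 concludes. All proofs are in the supplementary material at the end.

Throughout, $I_n$ is the identity matrix, $\mathbf 1$ is a vector of ones, $A'$ is the transpose, and $\circ$ is the entrywise product. The Euclidean or Frobenius norm is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_{spec}$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $A\prec B$ if it is positive definite. The open unit ball of $\mathbb R^q$ is $\mathbb B$.

## 2. Model and Properties

### 2.1. Model specification

Let $Y_t$ be an $n\times n$ RCOV matrix. In the diagonal CBF model, $Y_t=\Sigma_t^{1/2}\Delta_t\Sigma_t^{1/2}$, where the $\Delta_t$ are i.i.d. matrix-F with mean $I_n$, and
$$
\Sigma_t=\Omega+\sum_{k=1}^qD_kZ_{kt}D_k. \tag{2.1}
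$$
Each $D_k$ is diagonal, and each $Z_{kt}$ is a lag of $Y_t$, an average of such lags, or a lag of $\Sigma_t$. The model of orders $(P,Q,K)$ in Zhou et al. (2019) has $q=K(P+Q)$. Their heterogeneous autoregressive (HAR) model uses daily, weekly and monthly averages and has $q=3$.

Collect the coefficients of asset $i$ in $v_i=(D_{1,ii},\dots,D_{q,ii})'$, and let $V$ be the $n\times q$ matrix with rows $v_i'$. The model is *scalar* if all $v_i$ are equal. The *persistence* and the *mean reversion time* of asset $i$ are
$$
p_i=\|v_i\|^2,\qquad m_i=\frac1{1-p_i}.
$$
If the process is stationary with finite mean $S\succ0$, taking expectations in (2.1) gives
$$
\Omega=S-\sum_{k=1}^qD_kSD_k=S\circ(\mathbf 1\mathbf 1'-VV'). \tag{2.2}
$$
The VT model uses (2.2) as the definition of $\Omega$.

We call $V$ *admissible* for $S\succ0$ if all $v_i\in\mathbb B$ and the matrix (2.2) is positive semidefinite. The usual requirement $\Omega\succ0$ implies admissibility.

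**Remark 1.** Deleting columns of $V$ preserves admissibility. This lets our results cover the weaker requirement that only the intercept of the infinite-lag representation be positive definite (cf. Ledoit et al., 2003). For example, when $P=Q=K=1$ with coefficients $(a_i,b_i)$, that requirement makes the vectors $(a_i,a_ib_i)'$ admissible.

### 2.2. Admissibility

The hyperbolic distance $d$ on $\mathbb B$, in the Klein model, is defined by
$$
\cosh d(v,w)=\frac{1-v'w}{\sqrt{(1-\|v\|^2)(1-\|w\|^2)}}.
$$
We mostly use its bounded version $\delta(v,w)=\tanh d(v,w)$. For $z\in\mathbb B$, put
$$
\varphi_z(v)=\frac{\{(1-\|z\|^2)I_q+zz'\}^{1/2}(v-z)}{1-v'z},
$$
and let $V_z$ be the matrix with rows $\varphi_z(v_i)'$. Up to sign, $\varphi_z$ is the real case of the ball automorphism in Rudin (1980, Section 2.2). The next theorem translates its standard properties to our setting.

**Theorem 2.1.** *Let $S\succ0$ have correlation matrix $R$, and let $v_1,\dots,v_n\in\mathbb B$.*

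*(i) $V$ is admissible if and only if $[R_{ij}\cosh d(v_i,v_j)]\succeq0$.*

*(ii) If $V$ is admissible for $S$, so is $V_z$ for every $z\in\mathbb B$. Moreover, $\|\varphi_z(v)\|=\delta(v,z)$.*

*(iii) For $v,z\in\mathbb B$,*
$$
\|v-z\|^2\le(1-\|v\|^2)\sinh^2d(v,z),\qquad \Big|\log\frac{1-\|v\|^2}{1-\|z\|^2}\Big|\le2d(v,z).
$$

Part (iii) explains what a small hyperbolic distance means. The coefficients are close on the scale $\sqrt{1-p_i}$, and the ratio of the mean reversion times is close to one.

## 3. Homogeneity under a Factor Structure

### 3.1. Bounds in a fixed dimension

**Assumption 3.1.** $S\succ0$, $1\le r<n$, and $H=FF'$ for an $n\times r$ matrix $F$ with $F'F=I_r$. For some $\lambda_+,\lambda_->0$,
$$
S\succeq\lambda_+H,\qquad (I_n-H)S(I_n-H)\preceq\lambda_-I_n.
$$

This assumption does not restrict $S$. It always holds with $F$ formed by the first $r$ eigenvectors of $S$, and with $\lambda_+=\lambda_r$ and $\lambda_-=\lambda_{r+1}$.

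Put $\epsilon=\lambda_-/\lambda_+$ and $h_i=H_{ii}$, so that $\sum_ih_i=r$. Let $\gamma$ be the largest number in $[0,1]$ such that
$$
\frac12\sum_{i,j}H_{ij}^2(x_i-x_j)^2\ge\gamma\sum_ih_ix_i^2\quad\text{whenever }\sum_ih_ix_i=0. \tag{3.1}
$$
We have $\gamma=1$ when $r=1$. In general, $\gamma>0$ unless the nonzero rows of $F$ split into two mutually orthogonal groups. The following theorem is our main result.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $V$ is admissible for $S$.*

*(i) There exist $z_1,\dots,z_r\in\mathbb B$ such that*
$$
\frac1r\sum_{i=1}^nh_i\min_{l\le r}\delta^2(v_i,z_l)\le r(r+1)\,q\,\epsilon.
$$

*(ii) If $\gamma>0$, there exists $z\in\mathbb B$ such that*
$$
\frac1r\sum_{i=1}^nh_i\,\delta^2(v_i,z)\le\frac{q\,\epsilon}{\gamma}.
$$

In two-step VT estimation, both bounds can be computed from the sample mean before the likelihood is evaluated. Every admissible second-step estimate satisfies them, whatever process generated the data. When the bounds are small, similar estimates across assets are therefore no evidence of similar dynamics.

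A market factor is often followed by weaker factors, so that no single ratio $\lambda_{r+1}/\lambda_r$ is of order $1/n$. The next theorem covers this case.

**Theorem 3.2.** *Let $V$ be admissible for $S$, let $u$ be a unit eigenvector of $S$ for $\lambda_1$, and let $r<n$. Then there exist $z_1,\dots,z_r\in\mathbb B$ such that*
$$
\sum_{i=1}^nu_i^2\min_{l\le r}\delta^2(v_i,z_l)\le r^2(r+1)\,q\,\Big(\frac{\lambda_{r+1}}{\lambda_1}\Big)^{1/r}. \tag{3.2}
$$

Neither the constant in Theorem 3.1(ii) for $r=1$ nor the exponent in (3.2) can be improved.

**Theorem 3.3.** *(i) Fix $q$ and $\rho\in(0,1)$, and let $S=(1-\rho)I_n+\rho\mathbf 1\mathbf 1'$. As $n\to\infty$ through multiples of $2q$, there are admissible $V$ with*
$$
\inf_{z\in\mathbb B}\frac1n\sum_i\delta^2(v_i,z)=\{1+o(1)\}\,q\,\lambda_2/\lambda_1.
$$

*(ii) Fix $r$ and let $q=1$. There are $c_r>0$ and a sequence of admissible pairs $(S,V)$ with $\lambda_{r+1}/\lambda_1\to0$, for which the left side of (3.2) is at least $c_r(\lambda_{r+1}/\lambda_1)^{1/r}$ for every choice of centres.*

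### 3.2. Large-dimensional limits

We now let $n$ grow, suppressing it in the notation.

**Assumption 3.2.** $S=\Lambda\Lambda'+\Psi\succ0$, where $\Psi\succeq0$, $\|\Psi\|_{spec}=O(1)$, and $\Lambda$ has a fixed number $r$ of columns. The rows $b_i'$ of $\Lambda$ have norms bounded away from zero and infinity, uniformly in $i$ and $n$. Their empirical distribution converges weakly to the law of a vector $b$ with $E(bb')\succ0$.

**Theorem 3.4.** *Under Assumption 3.2, there is a constant $C$, not depending on $n$, $q$ or $V$, such that every admissible $V$ satisfies*
$$
\frac1n\sum_{i=1}^n\min_{l\le r}\delta^2(v_i,z_l)\le\frac{Cq}{n}
$$
*for some $z_1,\dots,z_r\in\mathbb B$. If $b$ has a Lebesgue density, the same holds with a single centre.*

The next theorem says exactly when several types can coexist.

**Theorem 3.5.** *Fix $r$ and $q$. Let $(b,v)$ be a random element of $\mathbb R^r\times\mathbb B$, with $\|b\|$ bounded away from zero and infinity and $E(bb')\succ0$. The following are equivalent.*

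*(a) The law of $(b,v)$ is the weak limit of the empirical distributions of $(b_i,v_i)$ along a sequence of admissible models satisfying Assumption 3.2.*

*(b) There are a direct sum $\mathbb R^r=\mathcal U_1\oplus\dots\oplus\mathcal U_g$ of nonzero subspaces and distinct $z_1,\dots,z_g\in\mathbb B$ such that, almost surely, $b\in\mathcal U_l$ and $v=z_l$ for some $l$. Moreover,*
$$
\sum_{k=1}^qG_k'G_k\preceq I_r, \tag{3.3}
$$
*where $G_k$ acts on $\mathcal U_l$ as multiplication by the $k$th coordinate of $z_l$.*

Thus large groups of assets can have different dynamics only if their loadings span linearly independent subspaces. If these subspaces are orthogonal, (3.3) holds automatically. In particular, $r$ centres are sometimes needed.

## 4. Models of Arbitrary Order

The bounds above grow with $q$, so one may hope to recover heterogeneity by adding terms. The following elementary result shows that letting $q$ be as large as $n$ covers linear forecasts without variance spillovers.

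**Theorem 4.1.** *Let $\Sigma_t=\Omega+\sum_{j\ge1}\Phi_j(Y_{t-j})$, where the $\Phi_j$ are linear maps on symmetric matrices. Suppose that $\Sigma_t\succeq0$ for all positive semidefinite inputs of which finitely many are nonzero, and that $\Phi_j(X)_{ii}$ depends only on $X_{ii}$. Then $\Phi_j(X)=C_j\circ X$ with $C_j\succeq0$.*

*If also $\Omega$ has a positive diagonal and $S=\Omega+\sum_j\Phi_j(S)$ for some $S\succ0$, then $V=(\sum_jC_j)^{1/2}$ is admissible for $S$, with $q=n$.*

Consider now an exact one-factor mean,
$$
S=\beta\beta'+\operatorname{diag}(\psi_1,\dots,\psi_n),\qquad\beta_i\ne0,\quad\psi_i>0, \tag{4.1}
$$
and let $c_i=\psi_i/\beta_i^2$ be the ratio of idiosyncratic to common variance.

**Theorem 4.2.** *Suppose that (4.1) holds, and put $q_*=\min(q,n)$.*

*(i) If $V$ is admissible, there are $m_*\ge1$, $e_i\in[0,1]$ and $\eta_i\in\mathbb R$ such that*
$$
m_i=m_*\{1+c_i(e_i+\eta_i)\},\qquad\sum_ie_i\le q_*,\qquad\sum_i|\eta_i|\le2\Big(1+q_*+\sum_ic_i^{-1}\Big)^{1/2}.
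$$

*(ii) Conversely, let $m_*\ge1$, $e_i\in[0,1)$ and $\sum_ie_i<q-1$. Then there is a $V$ with $\Omega\succ0$ and $m_i=m_*(1+c_ie_i)$ for all $i$.*

When the $c_i$ are bounded away from zero, the average of $|\eta_i|$ is $O(n^{-1/2})$, uniformly in $q$ and in the persistence. The two parts then match in the limit.

**Theorem 4.3.** *Let $S=(1-\rho)I_n+\rho\mathbf 1\mathbf 1'$ with fixed $\rho\in(0,1)$, and let $q/n\to\kappa\in[0,\infty]$. Let $\pi$ be a probability law on $[1,\infty)$ whose support has smallest point $m_-$. Then $\pi$ is the weak limit of the empirical distributions of $m_1,\dots,m_n$ along admissible models if and only if*
$$
\pi\big([m_-,\,m_-/\rho]\big)=1\qquad\text{and}\qquad\int m\,d\pi(m)\le m_-\Big(1+\kappa\,\frac{1-\rho}{\rho}\Big).
$$

A non-degenerate limit thus requires $q$ of order at least $n$, which means order $n^2$ entries in $V$. Even then, with $\rho=0.4$, two groups that each contain a fixed fraction of the assets cannot have limiting mean reversion times differing by a factor above $2.5$.

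## 5. The Relaxed Models

### 5.1. Approximate targeting and indefinite intercepts

One may let the model mean differ from the target. Alternatively, one may keep (2.2), allow an indefinite intercept, and check positivity of the forecasts only in the sample. The next theorem treats both options.

**Theorem 5.1.** *Suppose that Assumption 3.1 holds, and let $\tau\ge0$.*

*(i) If $V$ is admissible for some $S^*$ with $\|S^*-S\|_{spec}\le\tau$, the conclusions of Theorem 3.1 hold with $\epsilon$ replaced by $(\lambda_-+2\tau)/\lambda_+$.*

*(ii) Let $\Sigma_t$ be given by (2.1)–(2.2), assuming only that all $p_i\le1$. Suppose that at one date $\Sigma_t\succeq0$ and $Z_{kt}\preceq\theta S+\tau I_n$ for all $k$, where $0\le\theta<1$. Then there are assets $i_1,\dots,i_r$ such that*
$$
\frac1r\sum_ih_i\min_{l\le r}\|v_i-v_{i_l}\|^2\le\frac{2q(\lambda_-+\tau)}{(1-\theta)\lambda_+}.
$$

Take $q$ fixed and impose Assumption 3.2, so that $\lambda_+$ is of order $n$. By part (i), a model with a positive definite intercept whose coefficients do not cluster must miss the target by order $n$ in spectral norm. This is the order of the target itself. By part (ii), a single calm period with fixed $\theta<1$ and $\tau=o(n)$ forces clustering in the Euclidean distance.

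### 5.2. Small spillovers

The restriction disappears after a small change in the coefficient matrices. The construction follows the idea of Noureldin et al. (2014) of adapting the dynamics to the mean matrix, but it keeps each coefficient matrix entrywise close to a diagonal one.

**Theorem 5.2.** *Let $S=\Lambda\Lambda'+\Psi$, where $\Lambda$ has rank $r$ and $\Psi=\operatorname{diag}(\psi_i)\succ0$. Let $\tilde H$ be the orthogonal projection onto the column space of $\Psi^{-1/2}\Lambda$. For arbitrary $v_1,\dots,v_n\in\mathbb B$ and $(a_1,\dots,a_q)'\in\mathbb B$, put*
$$
A_k=\Psi^{1/2}\{a_k\tilde H+(I_n-\tilde H)D_k(I_n-\tilde H)\}\Psi^{-1/2}.
$$
*Then $S-\sum_kA_kSA_k'\succ0$, each $A_k-D_k$ has rank at most $2r$, and*
$$
|(A_k-D_k)_{ij}|\le4\big(\tilde H_{ii}\tilde H_{jj}\,\psi_i/\psi_j\big)^{1/2}.
$$

Under Assumption 3.2, with the $\psi_i$ bounded away from zero, the last bound is $O(1/n)$. Given $\Lambda$ and $\Psi$, this model has only $q$ more dynamic parameters than the diagonal model.

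## 6. Application

We illustrate the results with the diagonal VT-CBF-HAR estimates for three stocks in the first application of Zhou et al. (2019), treating the printed values as exact:
$$
v_1=(0.6954,\,0.5735,\,0.3891)',\quad v_2=(0.6884,\,0.6027,\,0.3557)',\quad v_3=(0.6703,\,0.6041,\,0.3812)'.
$$
Table 1 shows that the entries $R_{ij}\cosh d(v_i,v_j)$ are close to $0.4$. At $n=3$ the restriction is far from binding, so it does not explain the similarity of these estimates.

Now consider $n$ stocks with common correlation $\rho=0.4$, half with coefficients $v_i$ and half with $v_j$. The smallest eigenvalue of the matrix in Theorem 2.1(i) is
$$
1-\rho-\tfrac12n\rho\{\cosh d(v_i,v_j)-1\}.
$$
The last column of Table 1 gives the largest even $n$ for which it is nonnegative.

*Table 1. Admissibility of the estimated HAR coefficients.*

| Pair | $R_{ij}$ | $\cosh d$ | $R_{ij}\cosh d$ | Largest even $n$ |
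|---|---|---|---|---|
| (1, 2) | 0.406 | 1.0278 | 0.418 | 106 |
| (1, 3) | 0.392 | 1.0229 | 0.401 | 130 |
| (2, 3) | 0.427 | 1.0142 | 0.433 | 210 |

The first two stocks have persistence $0.9639$ and $0.9637$, and their coefficients differ by less than $0.034$. Even this difference is inadmissible in such a market of 112 stocks, the number used in the second application of Zhou et al. (2019).

## 7. Concluding Remarks

A diagonal model for RCOV matrices has asset-specific coefficients, but pervasive factors leave them little freedom. For fixed order, $r$ such factors allow at most $r$ limiting types of dynamics, and only one if the loadings have a limiting density. For equicorrelated assets, increasing the order cannot move the limiting ratio of mean reversion times beyond $1/\rho$. Under an exact factor structure, a low-rank correction restores the freedom.

We have not determined the best dependence on $r$ in Theorem 3.1(i), or the analogue of Theorem 4.2 for several factors. Nonlinear models that specify variances and correlations separately are outside the scope of our results. The estimation theory of the model in Theorem 5.2 also remains to be developed.

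## Supplementary Material

We repeatedly use the fact that $A\preceq B$ implies $A\circ XX'\preceq B\circ XX'$.

### A. Proof of Theorem 2.1

The $(i,j)$ entry of (2.2) equals $R_{ij}\cosh d(v_i,v_j)$ times $\{S_{ii}(1-p_i)S_{jj}(1-p_j)\}^{1/2}$. This proves (i).

Expanding the definition of $\varphi_z$ gives
$$
1-\varphi_z(v)'\varphi_z(w)=\frac{(1-\|z\|^2)(1-v'w)}{(1-v'z)(1-w'z)}. \tag{A.1}
$$
With $w=v$, this reads $1-\|\varphi_z(v)\|^2=\cosh^{-2}d(v,z)$, so $\|\varphi_z(v)\|=\delta(v,z)<1$. By (A.1), $S\circ(\mathbf 1\mathbf 1'-V_zV_z')=T\Omega T$, where $T$ is diagonal with entries $(1-\|z\|^2)^{1/2}/(1-v_i'z)$. This proves (ii).

For (iii), write $d=d(v,z)$. The definition of $\varphi_z$ gives
$$
\tanh^2d\ge\frac{(1-\|z\|^2)\|v-z\|^2}{(1-v'z)^2}=\frac{\|v-z\|^2}{(1-\|v\|^2)\cosh^2d},
$$
which is the first inequality. Since $2(1-v'z)\ge(1-\|v\|^2)+(1-\|z\|^2)$, we also have
$$
\cosh d\ge\cosh\Big(\frac12\log\frac{1-\|v\|^2}{1-\|z\|^2}\Big),
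$$
which is the second. ∎

### B. Proofs for Section 3

Let $F_i'$ be the $i$th row of $F$. For an $n\times q$ matrix $X$ with rows $x_i'$, define
$$
\mathcal E(X)=\frac12\sum_{i,j}H_{ij}^2\|x_i-x_j\|^2.
$$
Since $H^2=H$, we have $\sum_jH_{lj}^2=h_l$. Thus, when $h_l>0$, the numbers $\mu_l(j)=H_{lj}^2/h_l$ form a probability distribution. Indices with $h_l=0$ have zero weight throughout, and are omitted whenever we divide by $h_l$.

**Lemma B.1.** *Under Assumption 3.1, suppose that $S\circ XX'\preceq\alpha(S+\tau I_n)$ with $\alpha>0$ and $\tau\ge0$. Then $\mathcal E(X)\le rq\,\alpha(\lambda_-+\tau)/\lambda_+$.*

*Proof.* Let $M=(I_n-H)(H\circ XX')(I_n-H)$. It is positive semidefinite. Its rank is at most $rq$, because $H\circ XX'$ is a sum of $q$ matrices of rank at most $r$. From $\lambda_+H\circ XX'\preceq\alpha(S+\tau I_n)$ we get $\|M\|_{spec}\le\alpha(\lambda_-+\tau)/\lambda_+$. Finally,
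$$
\operatorname{tr}M=\sum_ih_i\|x_i\|^2-\sum_{i,j}H_{ij}^2x_i'x_j=\mathcal E(X).\qquad∎
$$

The next lemma is the counterpart for $\varphi_z$ of Hersch's centring argument.

**Lemma B.2.** *For any probability weights $\mu(j)$ and any $v_1,\dots,v_n\in\mathbb B$, there is $z\in\mathbb B$ with $\sum_j\mu(j)\varphi_z(v_j)=0$.*

*Proof.* The function $\sum_j\mu(j)\log(1-v_j'z)-\frac12\log(1-\|z\|^2)$ tends to infinity as $\|z\|\to1$. It therefore has a minimizer $z\in\mathbb B$, at which
$$
\sum_j\frac{\mu(j)v_j}{1-v_j'z}=\frac z{1-\|z\|^2}.
$$
Taking the inner product with $z$ and adding one gives $\sum_j\mu(j)/(1-v_j'z)=1/(1-\|z\|^2)$. Hence $\sum_j\mu(j)(v_j-z)/(1-v_j'z)=0$, which implies the claim. ∎

Let $\mathcal J$ be a random $r$-element subset of $\{1,\dots,n\}$ with $P(\mathcal J=J)=\det(F_J)^2$, where $F_J$ consists of the rows indexed by $J$. These probabilities sum to one by the Cauchy–Binet formula, and $\mathcal J$ contains no index with $h_l=0$. The following lemma is also a consequence of the coupling in Møller and O'Reilly (2021).

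**Lemma B.3.** *For nonnegative $y_1,\dots,y_n$ and every $j$,*
$$
h_j\,E\min_{l\in\mathcal J}y_l\le\sum_lH_{jl}^2\,y_l.
$$

*Proof.* Assume $h_j>0$. For any index set $A$, the eigenvalues of $F_A'F_A$ lie in $[0,1]$. Testing with the unit vector $F_j/\sqrt{h_j}$ shows that the largest is at least $\mu_j(A)$. By Cauchy–Binet,
$$
P(\mathcal J\cap A=\emptyset)=\det(I_r-F_A'F_A)\le1-\mu_j(A).
$$
Take $A=\{l:y_l\le t\}$ and integrate over $t\ge0$. ∎

**Proof of Theorem 3.1.** By Theorem 2.1(ii), $S\circ V_zV_z'\preceq S$ for every $z$. Lemma B.1 gives
$$
\sup_{z\in\mathbb B}\mathcal E(V_z)\le rq\epsilon. \tag{B.1}
$$
The rest of the proof uses admissibility only through (B.1).

For (ii), apply Lemma B.2 with weights $h_i/r$, and then apply (3.1) to each column of $V_z$. This gives $\gamma\sum_ih_i\delta^2(v_i,z)\le\mathcal E(V_z)\le rq\epsilon$.

For (i), we proceed in three steps.

*Step 1: local variances.* Let $\sigma_l^2(X)$ be the total variance of the rows of $X$ under $\mu_l$. Then
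$$
\sigma_l^2(X)=\frac12\sum_{i,j}\phi_{ij}(l)^2\|x_i-x_j\|^2,\qquad\phi_{ij}(l)=\frac{H_{li}H_{lj}}{h_l}. \tag{B.2}
$$
A variance is at most the mean squared distance from any given point. Using the point $x_l$, we obtain
$$
\sum_lh_l\sigma_l^2(X)\le\sum_{l,j}H_{lj}^2\|x_j-x_l\|^2=2\mathcal E(X). \tag{B.3}
$$

*Step 2: a bound uniform in $X$.* Every $\phi_{ij}$ belongs to the space of functions $l\mapsto F_l'MF_l/h_l$ with $M$ symmetric. This space has dimension at most $r(r+1)/2$. Give it the inner product $\sum_lh_l\phi(l)\tilde\phi(l)$, and let $k(l)$ be the sum of the squares of an orthonormal basis, evaluated at $l$. Then $\sum_lh_lk(l)\le r(r+1)/2$. By the Cauchy–Schwarz inequality,
$$
\phi_{ij}(l)^2\le k(l)\sum_sh_s\phi_{ij}(s)^2.
$$
Inserting this into (B.2) and using (B.3) gives
$$
\sigma_l^2(X)\le2k(l)\,\mathcal E(X)\qquad\text{for all }l\text{ and all }X. \tag{B.4}
$$

*Step 3: choice of centres.* For each $l$, Lemma B.2 provides $\zeta_l\in\mathbb B$ such that the rows of $V_{\zeta_l}$ have mean zero under $\mu_l$. By (B.1) and (B.4),
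$$
\sum_j\mu_l(j)\delta^2(v_j,\zeta_l)=\sigma_l^2(V_{\zeta_l})\le2k(l)\,rq\epsilon.
$$
Apply Lemma B.3 for each $j$ with $y_l=\delta^2(v_j,\zeta_l)$, and sum over $j$:
$$
E\sum_jh_j\min_{l\in\mathcal J}\delta^2(v_j,\zeta_l)\le\sum_{l,j}H_{lj}^2\delta^2(v_j,\zeta_l)\le2rq\epsilon\sum_lh_lk(l)\le r^2(r+1)q\epsilon.
$$
Some realization of $\mathcal J$ satisfies this bound. Its $r$ points $\zeta_l$ are the required centres. ∎

**Proof of Theorem 3.2.** The ratios $\lambda_{s+1}/\lambda_s$, $1\le s\le r$, have product $\lambda_{r+1}/\lambda_1$. Choose $s$ for which the ratio is at most $(\lambda_{r+1}/\lambda_1)^{1/r}$. Apply Theorem 3.1(i) to the first $s$ eigenvectors, the first being $u$. Since $u_i^2\le h_i$, we obtain (3.2), repeating centres if $s<r$. ∎

**Proof of Theorem 3.3.** (i) Put $c=(1-\rho)/\rho$ and $t^2=qc/(n+qc)$. Let the $v_i$ run equally often through the $2q$ points on the coordinate axes with norm $t$. Then $V'V=(nt^2/q)I_q=c(1-t^2)I_q$, so
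$$
\Omega=\rho\{c(1-t^2)I_n-VV'+\mathbf 1\mathbf 1'\}\succeq0.
$$
At $z=0$, the average of $\delta^2(v_i,z)$ is $t^2$. If $d(0,z)>2\operatorname{artanh}t$, every term exceeds $t^2$ by the triangle inequality. For the remaining $z$, the definition of $\varphi_z$ gives $\delta^2(v_i,z)=\{1+o(1)\}\|v_i-z\|^2$ uniformly, and the average of $\|v_i-z\|^2$ is $t^2+\|z\|^2$. The infimum is therefore $\{1+o(1)\}t^2$. Since $\lambda_2/\lambda_1=c/(n+c)$, the claim follows.

(ii) Let $n$ be a multiple of $r+1$, put $t=\frac12n^{-1/(2r)}$, and let the $v_i$ run equally often through $0,t/r,\dots,t$. Take $S=I_n+[(1-v_iv_j)^{-1}]$. Then $\Omega=\mathbf 1\mathbf 1'+\operatorname{diag}(1-v_i^2)\succ0$.

The geometric series writes $S-I_n$ as a sum of positive semidefinite matrices of rank one. Removing the first $r$ of them shows that
$$
\lambda_{r+1}\le1+\frac{nt^{2r}}{1-t^2}\le2,
$$
whereas $\lambda_1\ge n$. The entries of $S-I_n$ lie in $[1,4/3]$. Its Perron vector $u$ therefore satisfies $u_i/u_j\le4/3$, and so $u_i^2\ge9/(16n)$.

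For any $r$ centres, two of the $r+1$ values share a nearest centre. Since $d(v,w)\ge|v-w|$ when $q=1$, one of the values is at distance at least $t/(2r)$ from every centre. The left side of (3.2) is thus at least
$$
\frac9{16(r+1)}\tanh^2\frac t{2r}.
$$
This is bounded below by a positive multiple of $n^{-1/r}$, while $\lambda_{r+1}/\lambda_1\le2/n$. ∎

**Proof of Theorem 3.4.** Since $\delta<1$, it suffices to consider large $n$. Assumption 3.1 holds with $F=\Lambda(\Lambda'\Lambda)^{-1/2}$, with $\lambda_+$ the smallest eigenvalue of $\Lambda'\Lambda$, and with $\lambda_-=\|\Psi\|_{spec}$. As $\Lambda'\Lambda/n\to E(bb')$, we have $\epsilon=O(1/n)$, and $nh_i$ is bounded away from zero. The first claim follows from Theorem 3.1(i).

For the second claim we must show that $\liminf\gamma>0$, and we may assume $r\ge2$. Let $\mathcal M$ be the set of symmetric $r\times r$ matrices with trace zero and norm one, and put
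$$
\xi_n=\max_{M\in\mathcal M}\sum_i\frac{(F_i'MF_i)^2}{h_i}.
$$
If $\sum_ih_ix_i=0$, then $M_x=\sum_ix_iF_iF_i'$ has trace zero. By Cauchy–Schwarz,
$$
\|M_x\|^2=\sum_ix_iF_i'M_xF_i\le\Big(\sum_ih_ix_i^2\Big)^{1/2}\xi_n^{1/2}\|M_x\|.
$$
The left side of (3.1) equals $\sum_ih_ix_i^2-\|M_x\|^2$. Hence $\gamma\ge1-\xi_n$.

Let $\tilde b=\{E(bb')\}^{-1/2}b$. The quadratic forms defining $\xi_n$ converge coefficientwise to $E\{(\tilde b'M\tilde b)^2/\|\tilde b\|^2\}$. For $M\in\mathcal M$, this limit is at most $E\|M\tilde b\|^2=1$, with equality only if $\tilde b$ is almost surely an eigenvector of $M$. All eigenspaces of such an $M$ are proper subspaces, so a density excludes equality. Compactness of $\mathcal M$ gives $\lim\xi_n<1$, and Theorem 3.1(ii) applies. ∎

**Proof of Theorem 3.5.** Assume (a). For a bounded continuous function $f$, put $x_i=f(b_i,v_i)/n$. Admissibility and $\Psi\succeq0$ give
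$$
\sum_k\|\Lambda'D_kx\|^2\le x'Sx\le\|\Lambda'x\|^2+O(1/n).
$$
Write $v^{(k)}$ for the $k$th coordinate of $v$. Passing to the limit,
$$
\sum_k\|E(fv^{(k)}b)\|^2\le\|E(fb)\|^2. \tag{B.5}
$$
By density, (B.5) holds for every square-integrable $f=f(b,v)$. So each $f$ orthogonal to the coordinates of $b$ is orthogonal to those of $v^{(k)}b$. It follows that $v^{(k)}b=G_kb$ almost surely for some matrices $G_k$. Since $E(fb)$ ranges over $\mathbb R^r$, (B.5) gives (3.3).

The nonzero vector $b$ is thus almost surely a joint eigenvector of the $G_k$, with joint eigenvalue $v$. Finitely many distinct joint eigenspaces lie in distinct eigenspaces of a suitable linear combination of the $G_k$. They are therefore linearly independent, and there are at most $r$ of them. Those with positive probability span $\mathbb R^r$, because $E(bb')\succ0$. This proves (b).

Conversely, assume (b). Take a realization of an i.i.d. sequence $(b_i,v_i)$ whose empirical distributions converge to the given law, and let $S=\Lambda\Lambda'+I_n$. Then $D_k\Lambda=\Lambda G_k'$, and
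$$
\Omega=\Lambda\Big(I_r-\sum_kG_k'G_k\Big)\Lambda'+\operatorname{diag}(1-p_i)\succ0.\qquad∎
$$

### C. Proofs for Section 4

**Proof of Theorem 4.1.** Zero inputs give $\Omega\succeq0$. Scaling one input to infinity shows that each $\Phi=\Phi_j$ preserves positive semidefiniteness. Write $\Phi(X)_{ii}=a_iX_{ii}$. For $i\ne l$,
$$
\Phi(xx')_{il}^2\le a_ia_lx_i^2x_l^2.
$$
The quadratic form $\Phi(xx')_{il}$ therefore vanishes on the hyperplanes $x_i=0$ and $x_l=0$, so it is a multiple of $x_ix_l$. The matrices $xx'$ span the symmetric matrices. Hence $\Phi_j(X)=C_j\circ X$ with $C_j=\Phi_j(\mathbf 1\mathbf 1')\succeq0$.

Under the further conditions, $\sum_jC_{j,ii}=1-\Omega_{ii}/S_{ii}<1$. So $\sum_jC_j$ converges, and its square root satisfies (2.2) with all $p_i<1$. ∎

**Proof of Theorem 4.2.** Put $w_i=m_i/c_i$, $w=(w_1,\dots,w_n)'$, $W=\operatorname{diag}(w_i)$ and $s=\sum_iw_i$. Dividing the $(i,j)$ entry of (2.2) by $\beta_i\beta_j$ turns $\Omega$ into the congruent matrix
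$$
W^{-1}+\mathbf 1\mathbf 1'-VV'. \tag{C.1}
$$

(i) The matrix (C.1) is positive semidefinite if and only if $V'(W^{-1}+\mathbf 1\mathbf 1')^{-1}V\preceq I_q$. The inverse here equals $W-ww'/(1+s)$. With $\bar v=\sum_iw_iv_i/s$ and $y_i=v_i-\bar v$, the condition becomes
$$
\sum_iw_iy_iy_i'+\frac s{1+s}\bar v\bar v'\preceq I_q. \tag{C.2}
$$
Define
$$
m_*=\frac1{1-\|\bar v\|^2},\qquad e_i=w_i\|y_i\|^2,\qquad\eta_i=2w_i\bar v'y_i.
$$
By (C.2), $e_i\le1$. The first matrix in (C.2) has rank at most $q_*$, so its trace $\sum_ie_i$ is at most $q_*$. Multiplying the identity $1/m_*-1/m_i=\|y_i\|^2+2\bar v'y_i$ by $w_i$ gives
$$
\frac{w_i}{m_*}-\frac1{c_i}=e_i+\eta_i, \tag{C.3}
$$
which is the asserted representation of $m_i$.

Since $\sum_i\eta_i=0$, summing (C.3) gives $s/m_*\le\sum_ic_i^{-1}+q_*$. Evaluating (C.2) at $\bar v$ gives
$$
\sum_iw_i(\bar v'y_i)^2\le\|\bar v\|^2\Big(1-\frac s{1+s}\|\bar v\|^2\Big)\le\frac{1+s/m_*}{1+s}.
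$$
By Cauchy–Schwarz,
$$
\Big(\sum_i|\eta_i|\Big)^2\le4s\sum_iw_i(\bar v'y_i)^2\le4\Big(1+\frac s{m_*}\Big)\le4\Big(1+q_*+\sum_ic_i^{-1}\Big).
$$

(ii) Choose $t\in(0,1)$ with $\max_ie_i\le t$ and $\sum_ie_i\le(q-1)t$. Consider the $n$-vector $(t,\dots,t,t_0,0,\dots,0)$ with $0\le t_0\le t$ and sum $\sum_ie_i$. It has at most $q-1$ nonzero entries and majorizes $(e_1,\dots,e_n)$.

Horn (1954) proved that if one vector majorizes another, there is a real symmetric matrix with the first as its spectrum and the second as its diagonal. So there is a matrix $M$ of rank at most $q-1$ with $0\preceq M\prec I_n$ and $M_{ii}=e_i$. Define $W$ from the prescribed $m_i$, and choose an $n\times q$ matrix $V$ with
$$
VV'=(1-1/m_*)\mathbf 1\mathbf 1'+W^{-1/2}MW^{-1/2}.
$$
The $i$th diagonal entry is $1-1/m_*+c_ie_i/m_i=1-1/m_i$, as required. The matrix (C.1) equals $W^{-1/2}(I_n-M)W^{-1/2}+\mathbf 1\mathbf 1'/m_*$, which is positive definite. ∎

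**Proof of Theorem 4.3.** Here $c_i=c=(1-\rho)/\rho$, so $1+c=1/\rho$.

For necessity, use Theorem 4.2(i), in which $n^{-1}\sum_i|\eta_i|\to0$. All but a vanishing fraction of the $m_i$ exceed $m_*/2$, so weak convergence implies that $m_*$ is bounded. Along a subsequence, $m_*\to m_0$, and the empirical distribution of the $e_i$ converges to the law of some $e\in[0,1]$ with $Ee\le\kappa$. Then $\pi$ is the law of $m_0(1+ce)$. Since $m_0\le m_-$, both conditions follow.

For sufficiency, a point mass is attained by a scalar model. Otherwise $\kappa>0$. Let $m$ have law $\pi$ and put $e=(m/m_--1)/c$, so that $e\in[0,1]$ and $Ee\le\kappa$. Choose $e_1,\dots,e_n\in[0,1]$ whose empirical distribution converges to the law of $e$. After multiplying them by a suitable $t_n<1$ with $t_n\to1$, we have $e_i<1$ and $\sum_ie_i<q-1$ for large $n$. Apply Theorem 4.2(ii) with $m_*=m_-$. ∎

### D. Proofs for Section 5

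**Proof of Theorem 5.1.** (i) Every $V_z$ is admissible for $S^*$, and $I_n\circ V_zV_z'\preceq I_n$. Hence
$$
S\circ V_zV_z'\preceq S^*\circ V_zV_z'+\tau I_n\preceq S^*+\tau I_n\preceq S+2\tau I_n.
$$
Lemma B.1 gives (B.1) with the stated value of $\epsilon$, and the proof of Theorem 3.1 applies.

(ii) By (2.1)–(2.2),
$$
0\preceq\Sigma_t=S+\sum_kD_k(Z_{kt}-S)D_k\preceq S-(1-\theta)\,S\circ VV'+\tau I_n.
$$
Lemma B.1 gives $\mathcal E(V)\le rq(\lambda_-+\tau)/\{(1-\theta)\lambda_+\}$. Lemma B.3 with $y_l=\|v_j-v_l\|^2$ gives
$$
E\sum_jh_j\min_{l\in\mathcal J}\|v_j-v_l\|^2\le2\mathcal E(V).
$$
Choose a realization of $\mathcal J$ satisfying this bound, and divide by $r$. ∎

**Proof of Theorem 5.2.** Put $\tilde\Lambda=\Psi^{-1/2}\Lambda$, $\tilde A_k=\Psi^{-1/2}A_k\Psi^{1/2}$ and $\alpha=\sum_ka_k^2<1$. Then $\tilde A_k$ is symmetric, $\tilde A_k\tilde\Lambda=a_k\tilde\Lambda$, and
$$
\sum_k\tilde A_k^2\preceq\alpha\tilde H+(\max_ip_i)(I_n-\tilde H)\prec I_n.
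$$
Consequently,
$$
\Psi^{-1/2}\Big(S-\sum_kA_kSA_k'\Big)\Psi^{-1/2}=(1-\alpha)\tilde\Lambda\tilde\Lambda'+I_n-\sum_k\tilde A_k^2\succ0.
$$
Next,
$$
\tilde A_k-D_k=a_k\tilde H-\tilde HD_k+\tilde HD_k\tilde H-D_k\tilde H.
$$
The first three terms share the left factor $\tilde H$, so the rank is at most $2r$. Each of the four terms has $(i,j)$ entry at most $(\tilde H_{ii}\tilde H_{jj})^{1/2}$ in absolute value. Conjugating by $\Psi^{1/2}$ gives the entrywise bound. ∎
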